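# UNDEBUGGED: COMPUTABLE BEST SYSTEMS AND THE PRINCIPAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite worlds, Best System laws of chance tend to give themselves a positive chance of being false, and so conflict with the Principal Principle. In infinite worlds the familiar examples avoid this conflict. We show that it returns once the account is meant to be general. Let worlds be infinite binary sequences, let laws be computable measures, and require each world to pass the randomness tests for its law. If such a theory counts the fair coin among its laws, and almost surely supplies a law for the output of each computable chance process, then no prior, computable or not, satisfies the Principal Principle for it. We also determine exactly how far the stock of laws must be enlarged to avoid this. When laws, processes and tests are those computable from members of a countable Turing ideal, the requirements are consistent if and only if the ideal is closed under uniform almost everywhere domination. Finally, for computable laws, the uniformly almost everywhere dominating oracles are exactly those that compute a prior obeying the New Principle for some such theory in which the fair coin is certain of its own truth.

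## §1. Introduction.

Lewis combined two theses about chance [20, 21]. According to the Best System account, the law of chance at a world is the best summary of what happens there. According to the Principal Principle, rational credence conditional on a law agrees with the chances given by that law. Credence in a law, conditional on that law, is one. So the two theses can stand together only if no law gives itself a positive chance of being false. In finite worlds the natural candidates do just that. This is the problem of *undermining*, Lewis's big bad bug, and it led Hall [14] and Lewis [21] to the weaker New Principle.

Infinite worlds appear to offer a way out. A fair coin tossed forever is certain to have limiting frequency one half, and so is certain to be distinguishable from coins of other biases. Belot [4, 5] studies this setting. None of the five paradigm theories of [5] undermines itself, and three of them, including a toy Best System theory, admit priors obeying the Principal Principle. His objection to those three is that the priors cannot be computable. He also observes that a more serious Best System theory would admit many more laws, and would require worlds to be algorithmically random relative to their laws [5, Remark 2.7].

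We ask whether that more serious theory is consistent with the Principal Principle at all. Suppose that laws are computable and that each world passes the randomness tests for its law. Consider three further requirements.

1. The output of any computable chance process almost surely has a law.
2. The fair coin is the law at some worlds.
3. Some prior satisfies the Principal Principle.

Any two can be met, but the three together cannot (Section 3). This does not depend on how simplicity is measured, on how it is traded against fit, or on the computational powers of the agent. The fair coin can be replaced by any law that is atomless or has full support. If the theory selects the simplest law that fits, then requirement 2 is not needed.

Some computable measures are obviously unsuited to be laws: a mixture of two coins overlaps each of them. The natural response is to discard the mixture and keep its components. The main step below shows that this response can be unavailable. There is a computable process whose output, with probability as close to one as we like, fits neither the fair coin nor *any* computable measure singular to the fair coin.

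Section 4 characterizes the enlargements of the stock of laws for which the three requirements become consistent. The answer is given by uniform almost everywhere domination, a notion that Dobrinen and Simpson [10] introduced to study the regularity of Lebesgue measure. The arithmetical laws suffice. The laws computable from a single oracle never do. Section 5 shows that the same notion measures the computational cost of the New Principle.

The use of randomness as a standard of fit follows Gaifman and Snir [13], Elga [12], and Belot [4]. Barrett and Chen [2] derive a form of the Principal Principle from randomness and exchangeability, whereas our obstruction involves processes that are far from exchangeable. It is known that operations of measure theory such as Radon–Nikodym differentiation need not preserve computability [15]. Our argument needs more than a result of that kind, since a theorist is free to replace an uncomputable component of a measure by any computable laws that cover it.

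### 1.1. Notation and standard facts.

a. A *world* is a sequence $S\in2^\omega$. We write $S{\restriction}n$ for its first $n$ bits, $[\tau]$ for the set of worlds extending the string $\tau$, and $\mu(\tau)$ for $\mu([\tau])$.

b. Measures are finite Borel measures on $2^\omega$. The restriction of $\mu$ to $B$ is $\mu|_B$. Absolute continuity and singularity are written $\ll$ and $\perp$. A *prior* is a probability measure with $\mu(\tau)>0$ for all $\tau$.

c. The fair coin measure is $\nu_{.5}$. Unqualified references to the measure of a class, or to almost every $Z$, refer to it.

d. A measure $\mu$ is *$X$-computable* if the numbers $\mu(\tau)$ are uniformly computable from the oracle $X$. It is *upper semicomputable in $X$* if they are uniformly approximable from above using $X$. The jump of $X$ is $X'$.

We use the following facts freely (see [11, 24] for the first three).

- Every $X$-computable probability measure is the image of $\nu_{.5}$ under an $X$-computable functional that is defined almost everywhere. We call such a functional a *sampler*.
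- The atoms of a computable measure are computable.
- (Levin–Schnorr.) A world $S$ is Martin-Löf random for a computable $\lambda$ if and only if $K(S{\restriction}n)\ge-\log_2\lambda(S{\restriction}n)-O(1)$, where $K$ is prefix-free complexity.
- (Differentiation.) For measures $\mu$ and $\rho$, the ratio $\mu(S{\restriction}n)/\rho(S{\restriction}n)$ converges $\rho$-almost surely to the density of the $\rho$-absolutely continuous part of $\mu$.

### 1.2. Languages.

All that will matter about the language in which laws are stated is which sets it can specify.

**Definition 1.1.** A *language* is a countable Turing ideal $\mathcal I$: a non-empty countable family of oracles closed under join and closed downwards under Turing reducibility. A *candidate* is a probability measure computable from some member of $\mathcal I$. A class is *$\mathcal I$-closed* if it is $\Pi^0_1(Y)$ for some $Y\in\mathcal I$. The *computable language* consists of the computable sets.

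**Definition 1.2.** A language $\mathcal I$ is *ample* if, for every $X\in\mathcal I$, every $\Pi^0_2(X)$ class of positive measure has an $\mathcal I$-closed subclass of positive measure.

An oracle is *uniformly almost everywhere (u.a.e.) dominating over $X$* if it computes a function $f$ such that, for almost every $Z$, every function computable from $X\oplus Z$ is eventually bounded by $f$. We omit "over $X$" when $X$ is computable. The next proposition assembles known results [10, 17, 18].

**Proposition 1.3.** *The following are equivalent.*

(i) *$\mathcal I$ is ample.*

(ii) *For each $X\in\mathcal I$ there is $Y\in\mathcal I$ with $Y\ge_TX$ such that every $\Pi^0_2(X)$ class has a $\Sigma^0_2(Y)$ subclass of the same measure.*

(iii) *For each $X\in\mathcal I$, some member of $\mathcal I$ is u.a.e. dominating over $X$.*

*Proof.* The equivalence of (ii) and (iii) is [10, Theorem 3.2], relativized to $X$. Clearly (ii) implies (i).

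Assume (i). Take a $\Pi^0_1(X')$ class of positive measure consisting of $X'$-random sequences. It is $\Pi^0_2(X)$, so it has a $\Pi^0_1(Y)$ subclass of positive measure, where $X\le_TY\in\mathcal I$. By Kučera's lemma (see [11]), every $Y$-random sequence has a tail in this subclass, and so is $X'$-random.

Kjos-Hanssen, Miller and Solomon [18, Theorem 3.2] show that if $A\le_TB'$ and every $B$-random sequence is $A$-random, then every $\Sigma^0_2(A)$ class has a $\Sigma^0_2(B)$ subclass of the same measure. Apply this with $A=X'$ and $B=Y$. Since every $\Pi^0_2(X)$ class has a $\Sigma^0_2(X')$ subclass of the same measure [19], we obtain (ii). □

**Example 1.4.** The arithmetical sets form an ample language, by the result of Kurtz just quoted. There are also ample languages that omit the Halting Problem: see the construction, due to Kjos-Hanssen, in [9, Theorem 3.1].

**Example 1.5.** The sets computable from a single oracle $X$ never form an ample language. For each $e\ge0$ such that the $e$th $\Pi^0_1(X)$ class is non-empty, remove from $2^\omega$ all extensions of the first $e+2$ bits of its leftmost member. What remains is $\Pi^0_1(X')$, hence $\Pi^0_2(X)$. It has measure at least $1/2$ and has no non-empty $\Pi^0_1(X)$ subclass. In particular, *the computable language is not ample*.

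## §2. Best systems.

We take the basic framework from [5].

**Definition 2.1.** A *theory of chance* is a partial map $L$ from worlds to probability measures such that, for each $\lambda$ in its image, the set $\Lambda=L^{-1}(\lambda)$ is Borel and $\lambda(\Lambda)>0$. We call $\lambda$ a *law* and $\Lambda$ its *chance hypothesis*. Worlds outside the domain of $L$ are *lawless*. A law is *proper* if $\lambda(\Lambda)=1$, and a theory is proper if all its laws are.

A prior $\mu$ satisfies the *Chance–Credence Principle* (CCP) for $L$ if $\mu(\cdot\mid\Lambda)=\lambda$ for every law $\lambda$. It satisfies the *New Principle* if $\mu(\cdot\mid\Lambda)=\lambda(\cdot\mid\Lambda)$ for every law $\lambda$. Both principles require $\mu(\Lambda)>0$. A theory is *CCP-satisfiable* if some prior satisfies CCP for it.

CCP is the case of the Principal Principle in which there is no further admissible evidence. From now on, fix a language $\mathcal I$.

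**Definition 2.2.** A *test* for a candidate $\lambda$ is a sequence of clopen sets $U_n$, computable from a member of $\mathcal I$, with $\lambda(U_n)\le2^{-n}$. A world *fits* $\lambda$ if, for each test, it lies in only finitely many $U_n$. The set of worlds that fit $\lambda$ is $F_\lambda$.

There are countably many tests, so $F_\lambda$ is Borel and $\lambda(F_\lambda)=1$. If $\lambda\le c\lambda'$ for a constant $c$, then a tail of any test for $\lambda'$ is a test for $\lambda$, so $F_\lambda\subseteq F_{\lambda'}$. A world that is Schnorr random for $\lambda$ relative to every member of $\mathcal I$ fits $\lambda$. So our negative results also apply to anyone who demands Schnorr randomness, Martin-Löf randomness, or more.

**Remark 2.3.** In the computable language, a 1-generic world fits no candidate. Given $\lambda$, search for an extension $\tau'$ of each string $\tau$ with $\lambda(\tau')<4^{-|\tau|}$. The sets $U_n=\bigcup_{|\tau|=n}[\tau']$ form a test, and each $\bigcup_{n\ge m}U_n$ is dense and effectively open.

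**Definition 2.4.** A theory of chance is *sound* if its laws are candidates and each world that has a law fits that law. It is *complete* if every candidate gives probability zero to the set of lawless worlds. It is *adequate* if it is sound and complete.

Completeness does not require that a world generated by a candidate receive that candidate as its law. It requires only that the world almost surely receive some law.

For a probability measure $\nu$ and a measure $\lambda$, put
$$W_k=\{S:\exists n\ \ \nu(S{\restriction}n)>2^k\lambda(S{\restriction}n)\},\qquad W(\nu,\lambda)=\bigcap_kW_k.$$
If $\nu$ and $\lambda$ are $X$-computable, the $W_k$ are uniformly $\Sigma^0_1(X)$. Part (a) of the next lemma is classical. Part (b) is a relative of the theorem that non-high Schnorr random sequences are Martin-Löf random [22].

**Lemma 2.5.**

(a) *$W=W(\nu,\lambda)$ is $\lambda$-null, and $\nu|_W$ is the $\lambda$-singular part of $\nu$.*

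(b) *If $\nu$ and $\lambda$ are candidates, then $\nu|_{F_\lambda}\ll\lambda$.*

*Proof.* (a) Summing over the minimal strings $\tau$ with $\nu(\tau)>2^k\lambda(\tau)$ gives $\lambda(W_k)\le2^{-k}$. The inequality $\nu(B\setminus W_k)\le2^k\lambda(B)$ holds when $B=[\tau]$, hence for open $B$, and hence for Borel $B$. So $\nu$ is absolutely continuous with respect to $\lambda$ off $W$.

(b) By (a), it suffices to show that $\nu(W\cap F_\lambda)=0$. Let $q<\nu(W)$ be rational. Using an oracle in $\mathcal I$ for both measures, search for clopen sets $U_k\subseteq W_k$ with $\nu(U_k)>q$. These form a test for $\lambda$. The set $\limsup U_k$ is contained in $W\setminus F_\lambda$ and has $\nu$-measure at least $q$. Now let $q$ increase to $\nu(W)$. □

The most direct implementation of the Best System account chooses the simplest law for which the world is typical.

**Example 2.6 (Ranked theories).** Fix a standard of typicality: for each candidate $\lambda$, a Borel set $R_\lambda\subseteq F_\lambda$ with $\lambda(R_\lambda)=1$. Our results hold for every such standard. A *ranking* is a list $\nu_0,\nu_1,\dots$ of all the candidates, possibly with repetitions. It need not be effective. Put
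$$E_k=R_{\nu_k}\setminus\bigcup_{i<k}R_{\nu_i}.$$
The associated *ranked theory* assigns $\nu_k$ to the worlds in $E_k$ whenever $\nu_k(E_k)>0$. All other worlds are lawless.

**Proposition 2.7.** *Every ranked theory is adequate. Moreover, $\nu_k|_{E_k}$ is the singular part of $\nu_k$ with respect to $\sum_{i<k}\nu_i$.*

*Proof.* Soundness is immediate. The candidate $\nu_k$ is carried by $E_0\cup\dots\cup E_k$. If $\nu_i(E_i)=0$, then $\nu_k(E_i)=0$ by Lemma 2.5(b). This gives completeness. The same lemma shows that $\nu_k$, restricted to $\bigcup_{i<k}R_{\nu_i}$, is absolutely continuous with respect to $\sum_{i<k}\nu_i$. The complement of that union is null for the sum. □

**Proposition 2.8** (cf. [5, Proposition 3.4]).

(a) *Every CCP-satisfiable theory is proper.*

(b) *Let $L$ be adequate. A probability measure $\mu$ is a prior satisfying the New Principle for $L$ if and only if $\mu|_\Lambda$ is a positive multiple of $\lambda|_\Lambda$ for each law $\lambda$. In that case $\nu\ll\mu$ for every candidate $\nu$.*

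(c) *Every adequate proper theory is CCP-satisfiable.*

*Proof.* (a) We have $\lambda(\Lambda)=\mu(\Lambda\mid\Lambda)=1$.

(b) The condition on restrictions restates the equations of the New Principle. Suppose that it holds. A candidate $\nu$ is carried by the countably many chance hypotheses, and $\nu|_\Lambda\ll\lambda|_\Lambda\ll\mu$ by Lemma 2.5(b). So $\nu\ll\mu$. Taking $\nu=\nu_{.5}$ shows that $\mu$ is a prior.

(c) Apply (b) to a mixture of all the laws with positive weights. □

## §3. The bug returns.

**Definition 3.1.** A probability measure $\lambda$ is *fragile* if every string of positive probability has an extension $\tau$ of positive probability such that $\lambda(\cdot\mid\tau)$ is concentrated on a single world. Otherwise $\lambda$ is *persistent*.

Under a fragile law, whatever has happened so far, there is a positive chance that after finitely many more steps nothing will ever again be left to chance. Atomless measures are persistent, and so are priors. In particular, the Bernoulli measures with parameter in $(0,1)$ are persistent, as are the Markov chains with positive transition probabilities.

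### 3.1. A process that cannot be sorted.

We build a process that imitates a given law except for occasional improbable interruptions. A hidden random sequence decides when these occur, and whether they ever stop. Related uses of waiting times to define computable measures appear in [7].

**Lemma 3.2.** *Let $\lambda$ be a persistent $X$-computable probability measure and let $G$ be a $\Pi^0_2(X)$ class of positive measure. There are an $X$-computable probability measure $\nu$ and a $\lambda$-null Borel set $N$ with the following properties.*

(a) $\nu(N)=\nu_{.5}(G)$.

(b) *If $Y\ge_TX$ and some $\lambda$-null $\Pi^0_1(Y)$ class has positive $\nu$-measure, then $G$ has a $\Pi^0_1(Y)$ subclass of positive measure.*

(c) *If $\lambda$ is a prior, then $\nu(N\cap[\tau])>0$ for every $\tau$.*

*Proof.* Choose a string $\sigma$ witnessing persistence, taking the empty string if $\lambda$ is a prior. Let $T$ be the set of extensions of $\sigma$ with positive $\lambda$-probability, and fix an $X$-computable enumeration $t_0,t_1,\dots$ of $T$.

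Each $\tau\in T$ has two incomparable extensions in $T$, and therefore has arbitrarily many. So an $X$-computable search finds an extension $h(\tau)\in T$ with $\lambda(h(\tau))<4^{-|\tau|}$. Let $N$ be the set of worlds that extend $h(\tau)$ for infinitely many $\tau\in T$. Since $\sum_\tau4^{-|\tau|}<\infty$, the Borel–Cantelli lemma gives $\lambda(N)=0$.

Since $G$ is $\Pi^0_2(X)$, there is an $X$-computable set $H$ of strings such that $Z\in G$ if and only if $Z{\restriction}s\in H$ for infinitely many $s$. For a fixed $Z$, generate strings $\tau_0,\tau_1,\dots$ in $T$ as follows. Let $\tau_0=t_i$ with probability $2^{-i-1}$. At step $s$:

1. put $\tau_s'=h(\tau_s)$ if $Z{\restriction}s\in H$, and $\tau_s'=\tau_s$ otherwise;
2. for each bit $b$, put $\tau_{s+1}=\tau_s'b$ with probability $\lambda(\tau_s'b)/\lambda(\tau_s')$.

Let $\nu_Z$ be the distribution of the resulting world.

The first $n$ steps determine at least $n$ bits and depend on $Z$ only through $Z{\restriction}n$. Given $X$ and $Z{\restriction}n$, we can enumerate the $n$-step runs of positive probability and compute their probabilities, which sum to one. Hence $\nu_Z(\tau)$ is $X$-computable uniformly from $\tau$ and $Z{\restriction}|\tau|$. It follows that
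$$\nu=\int\nu_Z\,d\nu_{.5}(Z)$$
is $X$-computable.

If $Z\in G$, then $h$ is applied to infinitely many distinct strings, so $\nu_Z(N)=1$. If $Z\notin G$, then from some step onwards the process simply follows $\lambda$. In that case $\nu_Z$ is a countable mixture of measures $\lambda(\cdot\mid\tau)$ with $\tau\in T$, so $\nu_Z\ll\lambda$. This proves (a). It also proves (c), because if $\lambda$ is a prior then every string is a possible value of $\tau_0$.

For (b), let $C$ be a $\lambda$-null $\Pi^0_1(Y)$ class with $\nu(C)>0$. For some rational $\delta>0$, the class
$$G_0=\{Z:\nu_Z(C)\ge\delta\}$$
has positive measure. It is contained in $G$, since $\nu_Z(C)=0$ for every $Z\notin G$. Write $C$ as the intersection of a decreasing $Y$-computable sequence of clopen sets $C_n$. Then $Z\notin G_0$ if and only if $\nu_Z(C_n)<\delta$ for some $n$. So $G_0$ is $\Pi^0_1(Y)$. □

The other ingredient is the familiar observation that singularity between computable measures is automatically effective. See [6] for related results.

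**Lemma 3.3.** *If $\lambda$ and $\lambda'$ are candidates and $\lambda\perp\lambda'$, then $F_{\lambda'}$ is covered by countably many $\lambda$-null $\mathcal I$-closed classes.*

*Proof.* Approximate a Borel set separating the two measures by clopen sets, with respect to $\lambda+\lambda'$. This shows that for each $n$ there is a clopen $V_n$ with $\lambda(V_n)<2^{-n}$ and $\lambda'(2^\omega\setminus V_n)<2^{-n}$. An oracle for both measures finds such sets by search. Their complements form a test for $\lambda'$. Hence $F_{\lambda'}\subseteq\bigcup_m\bigcap_{n\ge m}V_n$. □

**Proposition 3.4.** *Suppose that $\mathcal I$ is not ample. Let $\lambda$ be a persistent candidate and let $0<\varepsilon<1$. There are a candidate $\nu$ and a $\lambda$-null Borel set $N$ such that*
$$\nu(N)>1-\varepsilon,\qquad\text{and}\qquad\nu(F_{\lambda'})=0\ \text{ for every candidate }\lambda'\perp\lambda.$$
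*If $\lambda$ is a prior, we can also arrange that $\nu(N\cap[\tau])>0$ for every $\tau$.*

*Proof.* For some $X\in\mathcal I$, which we may assume computes $\lambda$, there is a $\Pi^0_2(X)$ class $G$ of positive measure with no $\mathcal I$-closed subclass of positive measure. By the Lebesgue density theorem, we may replace $G$ by $\{Z:\sigma Z\in G\}$ for a suitable $\sigma$, and so assume that its measure exceeds $1-\varepsilon$.

Apply Lemma 3.2. By part (b), $\nu$ vanishes on every $\lambda$-null $\mathcal I$-closed class. Now apply Lemma 3.3. □

### 3.2. Undermining.

**Theorem 3.5.** *Suppose that $\mathcal I$ is not ample; for instance, let it be the computable language. Let $\lambda$ be a persistent candidate and let $0<\varepsilon<1$. There is a candidate $\nu$ such that, for every sound CCP-satisfiable theory having $\lambda$ as a law, the lawless worlds have $\nu$-probability greater than $1-\varepsilon$.*

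*In particular, no adequate theory with a persistent law is CCP-satisfiable.*

*Proof.* Take $\nu$ and $N$ from Proposition 3.4, and let $L$ be a theory of the stated kind. By Proposition 2.8(a), $L$ is proper. Its laws are therefore carried by disjoint sets, so each law $\lambda'\ne\lambda$ is singular to $\lambda$. By soundness the chance hypothesis of $\lambda'$ lies in $F_{\lambda'}$, and so is $\nu$-null. The chance hypothesis of $\lambda$ lies in $F_\lambda$, and $\nu(N\cap F_\lambda)=0$ by Lemma 2.5(b). Thus $\nu$-almost every world in $N$ is lawless. □

The process $\nu$ does not depend on the theory. In the computable language, a single computable process defeats every sound CCP-satisfiable theory that contains the fair coin.

**Remark 3.6 (Other models of credence).** The only fact about credence used in the proof is that a hypothesis has credence one conditional on itself. So the theorem is unaffected if credences are allowed to be merely finitely additive, to take non-standard values, or to be primitively conditional.

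**Remark 3.7 (Two proposed repairs).** Keep the assumptions and notation of the theorem, but let $L$ be any adequate theory in which $\lambda$ is a proper law. With $\nu$-probability greater than $1-\varepsilon$, the true law is some $\lambda'\ne\lambda$ whose hypothesis satisfies $\nu(\Lambda')>0$. Fix such a $\lambda'$.

One proposal replaces $\lambda'$ by $\bar\lambda'=\lambda'(\cdot\mid\Lambda')$; see [1], [3] and [5, Appendix A.2]. This measure is singular to $\lambda$. It is not singular to $\nu$, since $\nu|_{\Lambda'}\ll\bar\lambda'$. By Proposition 3.4 it is not a candidate, so the repaired law cannot be stated in the language.

Another proposal, due to Roberts [23] and Ismael [16], asks only that $\mu=\sum_j\mu(\Lambda_j)\lambda_j$, where the sum runs over all laws. Evaluating this at $\Lambda$ and using $\lambda(\Lambda)=1$ gives $\mu(\Lambda')\lambda'(\Lambda)=0$. But $\lambda'(\Lambda)>0$, since $\lambda'$ is not singular to $\lambda$ by Proposition 3.4. So $\mu$ gives credence zero to the true law.

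For ranked theories we need not assume that there is a persistent law, and the undermining is as severe as it could be.

**Theorem 3.8.** *Suppose that $\mathcal I$ is not ample. Every ranked theory has a law $\lambda$ such that, for each $\delta>0$, some string $\tau$ with $\lambda(\tau)>0$ satisfies*
$$0<\lambda(\Lambda\mid\tau)<\delta.$$
*In particular, no ranked theory is CCP-satisfiable.*

*Proof.* Choose $k$ with $\nu_k=\nu_{.5}$, and let $\rho$ be the average of $\nu_0,\dots,\nu_k$. It is a prior. Apply Proposition 3.4 to $\rho$, obtaining $\nu$ and $N$ such that $\nu|_N$ has full support. Say $\nu=\nu_j$.

By Lemma 2.5(b), $\nu(N\cap E_i)=0$ for $i\le k$. So the supports of the measures $\nu|_{N\cap E_i}$ with $k<i\le j$ are finitely many closed sets that cover $2^\omega$. One of them contains some $[\sigma]$. For that $i$, put $\lambda=\nu_i$ and $\Lambda=E_i$. Since $\nu|_\Lambda\ll\lambda$, we have
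$$\lambda(\Lambda\cap[\tau])>0\quad\text{for every }\tau\text{ extending }\sigma.$$
In particular $\lambda$ is a law. Also $\rho(\Lambda)=0$, because $i>k$.

Suppose that $\lambda(\Lambda\mid\sigma)=1$. Then $\lambda(\cdot\mid\sigma)$ is a candidate singular to $\rho$, and hence singular to $\nu$. This is impossible, since the non-zero measure $\nu|_{\Lambda\cap[\sigma]}$ is absolutely continuous with respect to it.

So $\lambda([\sigma]\setminus\Lambda)>0$. By differentiation, $\lambda(\Lambda\mid S{\restriction}n)\to0$ for some $S\in[\sigma]$. A sufficiently long initial segment of $S$ is the required $\tau$. □

After such a history $\tau$, the law $\lambda$ remains a live possibility. Credence in it, conditional on it and on the history, must be one. The Principal Principle says that this credence must be less than $\delta$.

### 3.3. Fragile laws.

The persistence assumption in Theorem 3.5 cannot be dropped.

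**Proposition 3.9.** *In the computable language there is an adequate CCP-satisfiable theory. It assigns to every world that is Martin-Löf random for some computable measure a computable law for which that world is Martin-Löf random.*

*Proof.* In this proof, "random" means Martin-Löf random. List pairs $(\nu_j,P_j)$, where $\nu_j$ is a computable prior and $P_j$ is a $\Pi^0_1$ class of $\nu_j$-random worlds, so that the $P_j$ cover all the worlds in question. This is possible by taking complements of the levels of universal tests, since a $\nu$-random world is also random for $(\nu+\nu_{.5})/2$.

We construct $\Pi^0_1$ classes $\varnothing=D_0\subseteq D_1\subseteq\cdots$ and computable probability measures $\lambda_j$ such that:

- $P_j\subseteq D_{j+1}$;
- $\lambda_j(D_{j+1}\setminus D_j)=1$;
- every world in $D_{j+1}\setminus D_j$ is $\lambda_j$-random.

No uniformity in $j$ is needed.

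Suppose that $D_j$ is given. By Remark 2.3 it is not all of $2^\omega$. So its complement is $\bigcup_m[\sigma_m]$, for a non-empty (finite or infinite) computable list of pairwise incomparable strings. Choose uniformly computable positive weights $w_m$ with sum one, and a computable tree $T$ whose paths form $P_j$.

The measure $\lambda_j$ begins with $\sigma_m$ with probability $w_m$. It adds bits according to $\nu_j$ as long as the current string is in $T$. If the current string is ever outside $T$, it continues with zeros forever. This measure is computable.

Let $E$ be the computably enumerable set of strings at which the switch to zeros can occur. The sets $[\tau]$ with $\tau\in E$ partition the complement of $D_j\cup P_j$. Put
$$D_{j+1}=D_j\cup P_j\cup\{\tau0^\omega:\tau\in E\}.$$
Its complement is $\bigcup_{\tau\in E}([\tau]\setminus\{\tau0^\omega\})$, so it is $\Pi^0_1$. Also $\lambda_j(D_{j+1}\setminus D_j)=1$.

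Each $\tau0^\omega$ with $\tau\in E$ is an atom of $\lambda_j$, and so is $\lambda_j$-random. If $S\in P_j\cap[\sigma_m]$, then for all large $n$ we have $\lambda_j(S{\restriction}n)=w_m\nu_j(S{\restriction}n)/\nu_j(\sigma_m)$. So $S$ is $\lambda_j$-random by the Levin–Schnorr theorem.

Finally, assign $\lambda_j$ to the worlds in $D_{j+1}\setminus D_j$. This theory is adequate and proper, so Proposition 2.8(c) applies. □

By Theorem 3.5, all the laws of any such theory are fragile. The other two pairs of requirements from Section 1 are easily met. The theory that assigns the fair coin to the worlds that fit it, and has no other laws, satisfies 2 and 3. Any ranked theory that puts the fair coin first satisfies 1 and 2.

## §4. Debugging.

We now show that in an ample language the overlaps between candidates can always be removed. The first step turns an upper approximation to a measure into a computable measure, by depositing the surplus on worlds of our choosing.

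**Lemma 4.1.** *Let $\kappa$ be a measure of total mass less than one that is upper semicomputable in $Y$. For each string $\sigma$ let $S_\sigma\in[\sigma]$ be a world, $Y$-computable uniformly in $\sigma$. Then there is a measure $\eta$, carried by the worlds $S_\sigma$, such that $\kappa+\eta$ is a probability measure whose values on strings are rational and exactly computable from $Y$.*

*Proof.* Let $u_n$ be a $Y$-computable sequence of rationals decreasing to $\kappa(2^\omega)$. We define rationals $m(\tau)>\kappa(\tau)$ level by level, giving the empty string the value one. Given level $n$, search for strict rational upper bounds $m(\tau)$ on the numbers $\kappa(\tau)$ with $|\tau|=n+1$, such that
$$d(\sigma):=m(\sigma)-m(\sigma0)-m(\sigma1)\ge0\quad(|\sigma|=n),\qquad\sum_{|\tau|=n+1}m(\tau)<u_n+2^{-n}.$$
Sufficiently accurate upper bounds satisfy these conditions, so the search ends.

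The total excess $\sum_{|\tau|=n}(m(\tau)-\kappa(\tau))$ tends to zero. Telescoping therefore gives
$$m(\tau)=\kappa(\tau)+\sum_{\sigma\text{ extending or equal to }\tau}d(\sigma).$$
Let $\eta$ be the sum over $\sigma$ of point masses of size $d(\sigma)$ at $S_\sigma$. Then $\kappa+\eta$ has total mass one. Its value on $[\tau]$ is $m(\tau)$ plus the sum of $d(\sigma)$ over those proper initial segments $\sigma$ of $\tau$ for which $S_\sigma\in[\tau]$. □

**Proposition 4.2.** *Suppose that $\mathcal I$ is ample. For any candidates $\rho$ and $\nu$ there is a candidate $\nu^*$ with $\nu^*\perp\rho$ and $\nu\ll\rho+\nu^*$.*

*Proof.* Let $X\in\mathcal I$ compute both measures. Let $W=W(\nu,\rho)$, and let $\Phi$ be an $X$-computable sampler for $\nu$. The class of $Z$ for which $\Phi(Z)$ is defined and lies in $W$ is $\Pi^0_2(X)$. By Proposition 1.3 it contains a union $\bigcup_nP_n$ of the same measure, where the $P_n$ are uniformly $\Pi^0_1(Y)$ and $X\le_TY\in\mathcal I$.

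The images $C_n=\Phi(P_n)$ are compact subsets of $W$, and $\nu(W\setminus\bigcup_nC_n)=0$. They are uniformly $\Pi^0_1(Y)$. Indeed, $[\tau]$ misses $C_n$ exactly when $P_n$ is covered by finitely many strings on which $\Phi$ gives output incompatible with $\tau$, and this condition is enumerable in $Y$. So
$$\kappa=\sum_{n\ge0}2^{-n-2}\,\nu|_{C_n}$$
is upper semicomputable in $Y$. It has mass at most $1/2$, it is singular to $\rho$, and $\nu|_W\ll\kappa$.

Define $S_\sigma$ by starting from $\sigma$ and repeatedly extending the current string $\tau$ by a bit $b$ with $\rho(\tau b)<\rho(\tau)/2+2^{-|\tau|}$. An $X$-computable search finds such a bit, and the inequality ensures that $\rho(\{S_\sigma\})=0$.

Let $\nu^*=\kappa+\eta$ be given by Lemma 4.1. It is a candidate singular to $\rho$. By Lemma 2.5(a), $\nu\ll\rho+\nu^*$. □

**Theorem 4.3.** *For any language $\mathcal I$, the following are equivalent.*

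(i) *$\mathcal I$ is ample.*

(ii) *Some adequate CCP-satisfiable theory has the fair coin as a law.*

(iii) *Some adequate CCP-satisfiable theory has a persistent law.*

(iv) *Some ranked theory is CCP-satisfiable.*

(v) *Every ranking can be turned into one with a CCP-satisfiable ranked theory by inserting one candidate before each entry other than the first.*

*Proof.* Assume (i), and let $\nu_0,\nu_1,\dots$ be a ranking. Build the list
$$\nu_0,\ \nu_1^*,\ \nu_1,\ \nu_2^*,\ \nu_2,\ \dots$$
by applying Proposition 4.2 to $\nu_k$ and to the average of all entries preceding $\nu_k^*$. Each $\nu_k^*$ is singular to the sum of its predecessors. Each $\nu_k$ with $k\ge1$ is absolutely continuous with respect to the sum of its predecessors. By Proposition 2.7, the laws of the new ranked theory are $\nu_0,\nu_1^*,\nu_2^*,\dots$, and all are proper. Proposition 2.8(c) gives (v).

Applying (v) to a ranking that begins with the fair coin gives (ii) and (iv). Clearly (ii) implies (iii). Finally, (iii) implies (i) by Theorem 3.5, and (iv) implies (i) by Theorem 3.8. □

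So Lewis's original combination is consistent if laws may be arbitrary arithmetically definable measures. By Example 1.5, conditions (ii)–(v) fail for the language of $\Delta^0_n$ sets, for each $n\ge1$. Each jump supplies the laws needed to sort the old processes, but it also supplies new processes to be sorted.

## §5. The price of the New Principle.

In this section we use the computable language. Every adequate theory has priors satisfying the New Principle: take any mixture of the measures $\lambda(\cdot\mid\Lambda)$ with positive weights. We ask how hard such priors are to compute.

By [18, Corollary 3.3], an oracle $A$ is u.a.e. dominating if and only if every $\Pi^0_2$ class of positive measure has a $\Pi^0_1(A)$ subclass of positive measure.

**Lemma 5.1.** *Let $\mu$ be an $A$-computable probability measure such that $\nu\ll\mu$ for every computable probability measure $\nu$. Suppose that there are a persistent computable probability measure $\rho$, a Borel set $B$ with $\rho(B)=1$, and a constant $c$ with $\mu|_B\le c\rho$. Then $A$ is u.a.e. dominating.*

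*Proof.* We may take $c$ to be a positive integer. Consider the $\Pi^0_1(A)$ classes
$$C_m=\{S:\forall n\ge m\ \ \mu(S{\restriction}n)\ge2c\,\rho(S{\restriction}n)\}.$$
The $\rho$-absolutely continuous part of $\mu$ is $\mu|_B$, whose density is at most $c$. So each $C_m$ is $\rho$-null by differentiation.

Let $G$ be a $\Pi^0_2$ class of positive measure. Apply Lemma 3.2 to $\rho$ and $G$, obtaining $\nu$ and $N$. Since $\rho(N)=0$, differentiation gives $\rho(S{\restriction}n)/\mu(S{\restriction}n)\to0$ for $\mu$-almost every $S\in N$. Thus $N\setminus\bigcup_mC_m$ is $\mu$-null, and hence $\nu$-null. Since $\nu(N)>0$, some $C_m$ has positive $\nu$-measure. By Lemma 3.2(b), $G$ has a $\Pi^0_1(A)$ subclass of positive measure. □

Recall that a prior $\mu$ merges with $\nu$, in the sense of Blackwell and Dubins, exactly when $\nu\ll\mu$; see [5, Propositions 5.6 and 5.7].

**Theorem 5.2.** *For an oracle $A$, the following are equivalent.*

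(i) *$A$ is u.a.e. dominating.*

(ii) *$A$ computes a prior satisfying the New Principle for some adequate theory in which the fair coin is a proper law.*

(iii) *$A$ computes a prior $\mu$ that merges with every computable probability measure and satisfies $\mu(\cdot\mid\Lambda)=\nu_{.5}$ for some Borel set $\Lambda$.*

*Proof.* Proposition 2.8(b) shows that (ii) implies (iii), and Lemma 5.1 shows that (iii) implies (i). Assume (i), with witness $f$.

*Step 1: a list of priors.* Call a prior *rational* if its next-bit probabilities are given by a total computable function from strings to $\mathbb Q\cap(0,1)$. Every computable probability measure $\nu$ is absolutely continuous with respect to a rational prior: apply Lemma 4.1 to $\nu/2$, with $S_\sigma=\sigma0^\omega$, and average the result with the fair coin.

For each program and each $t\in\mathbb N$, define a prior as follows. At $\tau$, use the program's output as the next-bit probability, provided that on every $\sigma$ with $|\sigma|\le|\tau|$ the program returns a value in $\mathbb Q\cap(0,1)$ within $f(|\sigma|)+t$ steps. Otherwise use $1/2$.

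Each of these priors is rational, since it either always follows the program or eventually always uses $1/2$. Every rational prior appears, since $f$ dominates all computable functions. We thus obtain a uniformly $A$-computable list $\nu_0=\nu_{.5},\nu_1,\dots$ of the rational priors.

*Step 2: the prior $\mu$.* For $e\ge1$ put $\rho_e=\sum_{i<e}\nu_i$ and $W^e=W(\nu_e,\rho_e)$. For $m\ge0$ put
$$C_{e,m}=\{S:\forall k\ \exists n\le f(k)+m\ \ \nu_e(S{\restriction}n)>2^k\rho_e(S{\restriction}n)\}.$$
These are uniformly $\Pi^0_1(A)$ subsets of $W^e$, increasing in $m$.

For $S\in W^e$, the least $n$ with $\nu_e(S{\restriction}n)>2^k\rho_e(S{\restriction}n)$ is an $S$-computable function of $k$. Compose with a computable sampler for $\nu_e$ and use the choice of $f$. We find that $\nu_e$-almost every $S\in W^e$ lies in some $C_{e,m}$.

The measure
$$\kappa=\tfrac14\nu_0+\sum_{e\ge1,\ m\ge0}2^{-e-m-3}\,\nu_e|_{C_{e,m}}$$
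has mass at most $1/2$ and is upper semicomputable in $A$. Let $\mu=\kappa+\eta$ be given by Lemma 4.1, with $S_\sigma$ equal to $\sigma$ followed by $A$. Since $A$ is not computable, the countable set $J$ of these worlds is null for every computable measure.

*Step 3: the theory.* For $e\ge0$ let $J_e=J\cup\bigcup_{i>e}W^i$. This set is $\nu_e$-null. With $C_{e,-1}=\varnothing$, put
$$\Lambda_0=F_{\nu_0}\setminus J_0,\qquad\Lambda_{e,m}=(F_{\nu_e}\cap C_{e,m})\setminus(C_{e,m-1}\cup J_e)\quad(e\ge1).$$
These sets are pairwise disjoint. Assign the fair coin to $\Lambda_0$, where it is proper. Whenever $\nu_e(\Lambda_{e,m})>0$, assign to $\Lambda_{e,m}$ the law
$$\lambda_{e,m}=(1-2^{-m-1})\nu_e+2^{-m-1}\nu_0.$$
These laws are distinct. For a fixed $e$ they give different positive probabilities to $W^e$, whereas the fair coin and the laws with smaller first index give it probability zero.

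The theory is sound because $\nu_e\le2\lambda_{e,m}$. The lawless worlds are $\nu_0$-null. For $e\ge1$, the measure $\nu_e|_{W^e}$ is carried by the chance hypotheses $\Lambda_{e,m}$, and the rest of $\nu_e$ is absolutely continuous with respect to $\rho_e$. By induction the lawless worlds are null for every $\nu_e$, so the theory is complete.

Finally, $\mu|_{\Lambda_0}=\nu_0/4$. On $\Lambda_{e,m}$, the only terms of $\mu$ that contribute are those indexed by $(e,m')$ with $m'\ge m$. Also $\nu_0(\Lambda_{e,m})=0$. So both $\mu$ and $\lambda_{e,m}$ restrict there to positive multiples of $\nu_e$. By Proposition 2.8(b), $\mu$ is a prior satisfying the New Principle. □

**Remark 5.3.** Step 1 uses only a function dominating all computable functions, which any high oracle computes. Mixing the resulting list gives a prior that merges with every computable probability measure. But some high oracles are not u.a.e. dominating [8]. So for an agent who is to merge with every computable law, deferring to just the fair coin strictly increases the computational power required.

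**Theorem 5.4.**

(a) *Any oracle that computes a prior satisfying the New Principle for a ranked theory is u.a.e. dominating.*

(b) *Suppose that the candidates are ranked by the positions of their programs in an effective enumeration of all programs. Then the Halting Problem $\varnothing'$ computes a prior satisfying the New Principle for the ranked theory.*

*Proof.* (a) Choose $k$ with $\nu_k=\nu_{.5}$, and let $\rho$ be the average of $\nu_0,\dots,\nu_k$. Let $B$ be the union of the chance hypotheses among $E_0,\dots,E_k$. Then $\rho$ is persistent and $\rho(B)=1$. By Proposition 2.8(b), a prior $\mu$ satisfying the New Principle has $\mu|_B\le c\rho$ for some $c$, and every candidate is absolutely continuous with respect to it. Apply Lemma 5.1.

(b) Let $Q$ be the set of $e$ such that program $e$ computes a probability measure $\pi_e$. It is $\Pi^0_2$, so it is the intersection of a decreasing, uniformly $\varnothing'$-computable sequence of sets $Q_s$.

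For a finite set $D$ with largest element $e$, define a measure $\kappa_D$ as follows. If $D\subseteq Q$, it is the singular part of $\pi_e$ with respect to $\sum_{i\in D,\,i<e}\pi_i$. Otherwise it is zero.

These measures are uniformly upper semicomputable in $\varnothing'$. Indeed, if $D\subseteq Q$, then Lemma 2.5(a) gives $\kappa_D(\tau)=\inf_k\pi_e(W_k\cap[\tau])$, and the terms of this infimum are uniformly $\varnothing'$-computable. We run that approximation while searching for an $s$ with $D\not\subseteq Q_s$, and drop to zero if we find one.

Using $\varnothing'$, enumerate as $D_0,D_1,\dots$ the sets $Q_s\cap[0,e]$ with $e\in Q_s$. Each is either equal to $Q\cap[0,e]$ or not contained in $Q$. Every set $Q\cap[0,e]$ with $e\in Q$ appears. By Proposition 2.7, the measure $\kappa=\sum_j2^{-j-2}\kappa_{D_j}$ is therefore a sum of positive multiples of the measures $\lambda|_\Lambda$, with every law represented.

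Fix a 1-generic sequence computable from $\varnothing'$, and let $S_\sigma$ be $\sigma$ followed by that sequence. These worlds are lawless by Remark 2.3. Lemma 4.1 and Proposition 2.8(b) now give the required prior. □

For some enumerations, nothing less than the Halting Problem will do.

**Example 5.5.** Let $\beta_n$ begin with the string $\sigma_n=1^n0^{n+1}$ and then toss a fair coin for as long as the $n$th program runs. If the program halts, $\beta_n$ continues with zeros. Consider any ranking that begins with $\nu_0=\nu_{.5}$ and $\nu_1=\sum_n2^{-n-1}\beta_n$. Let $\mu$ be an $A$-computable prior satisfying the New Principle for the ranked theory.

The $\nu_{.5}$-singular part of $\nu_1$ is the sum of the terms for halting programs. So there is a rational $c>0$ such that $\mu\ge c\,2^{-n-1}\beta_n$ whenever program $n$ halts. If program $n$ does not halt, then $2^{-n-1}\beta_n=2^n\nu_{.5}|_{[\sigma_n]}$, while the absolutely continuous part of $\mu$ has constant density.

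By differentiation it follows that, for all large $n$, program $n$ fails to halt if and only if $\mu(\tau)<c\,2^{-n-1}\beta_n(\tau)$ for some $\tau$. So the complement of the Halting Problem is enumerable in $A$, and $A\ge_T\varnothing'$.

## §6. Scorecard.

| Language | Adequate CCP-satisfiable theory containing the fair coin? | CCP-satisfiable ranked theory? |
|---|---|---|
| Computable sets | No | No |
| Sets computable from one oracle | No | No |
| Arithmetical sets | Yes | Yes |
| Any countable Turing ideal | Exactly if ample | Exactly if ample |

These entries follow from Theorem 4.3 and Examples 1.4 and 1.5. The next table concerns the computable language.

| Demand on the prior | Oracles that compute such a prior |
|---|---|
| CCP, for an adequate theory with a persistent law | None, as no such prior exists (Theorem 3.5) |
| CCP, for a ranked theory | None, as no such prior exists (Theorem 3.8) |
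| New Principle, for some adequate theory with the fair coin as a proper law | Exactly the u.a.e. dominating ones (Theorem 5.2) |
| New Principle, for a ranked theory | Only u.a.e. dominating ones (Theorem 5.4) |
| New Principle, for a ranking by program number | $\varnothing'$ always suffices and is sometimes needed (Theorem 5.4, Example 5.5) |

## §7. Conclusion.

Passing to infinite worlds removes undermining from theories that recognize only a few well-separated kinds of law. It does not remove undermining from the Best System account in general. Given computable laws and a standard of fit at least as demanding as Schnorr randomness, no method of choosing among laws can accommodate the fair coin, all computable chance processes, and the Principal Principle.

This leaves a reductionist with five options.

1. Allow that a computable chance process will very probably produce a world with no chances at all.
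2. Allow worlds to fail effective statistical tests for their own laws.
3. Recognize only fragile laws, and so deny that an unending sequence of fair coin tosses is a possible law.
4. Move to an ample language, and so admit laws that no one could use to calculate chances.
5. Weaken the Principal Principle. If the replacement is the New Principle, and the theory is ranked or keeps the fair coin proper, then a rational prior must compute a u.a.e. dominating function.

Two questions remain open. We have not determined how far the standard of fit must be weakened before the second option succeeds. And although Theorem 3.5 covers every way of trading simplicity against fit, the lower bounds of Section 5 do not cover unranked theories in which every persistent law is improper. It would be good to know what the New Principle costs for a theory that minimizes the sum of program length and randomness deficiency.
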